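# Learning arbitrary Gaussian mixture models from quantum samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm that learns any mixture of $k$ Gaussians in $\mathbb R^d$, to total variation distance $\epsilon$, from copies of the state whose amplitudes are the square roots of its density. The running time is quasi-polynomial in $d$, $k$, $1/\epsilon$ and the number of bits per coordinate. The components may overlap, and may have arbitrary weights and unrelated, exponentially ill-conditioned covariances. The output is a classical model that can be evaluated and sampled. With classical samples, statistical query algorithms need time $d^{\Omega(k)}$ for this task. For polynomially conditioned covariances that are diagonal up to a term of constant rank, our running time is polynomial. Under a standard lattice assumption, not even a quantum computer can learn that class in polynomial time from classical samples.

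## 1 Introduction

A central aim of quantum machine learning is to find standard statistical problems that become tractable when the data can be accessed in superposition. Gaussian Mixture Models (GMM) are a natural test. Kerenidis, Luongo and Prakash [21] gave a quantum version of Expectation-Maximization (EM) for GMM, whose iterations take time polylogarithmic in the size of the dataset. Like classical EM, it aims only at a local optimum. Its cost is polynomial in the condition numbers, and its authors expect that it can be dequantized. This leaves open whether some form of quantum access allows one to learn every GMM, including those that are classically out of reach.

The classical obstacle is computational. About $kd^2/\epsilon^2$ samples determine a mixture of $k$ Gaussians in $\mathbb R^d$ to total variation distance $\epsilon$ [4]. Yet the algorithms for general mixtures take time $d^{O(k)}(1/\epsilon)^{f(k)}$ for a rapidly growing $f$ [5, 25], or time $d^{\mathrm{poly}(1/\theta_{\min})\log(1/\epsilon)}$, where $\theta_{\min}$ is the smallest weight [11]. Statistical query algorithms need time $d^{\Omega(k)}$ for $k$ up to a small power of $d$ [13]. A polynomial-time algorithm would break lattice cryptography [8, 17].

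In this work the learner receives *quantum samples* [1], that is, copies of the state $\sum_x\sqrt{p(x)}\,|x\rangle$. We introduce Quantum Mixture Boosting (QMB) and prove the following.

**Result** (see Theorem 4.8). *Given quantum samples of any mixture $p$ of $k$ Gaussians in $\mathbb R^d$, written with $\ell$ bits per coordinate as in Definition 1, QMB returns a classical model within total variation distance $\epsilon$ of $p$, in time*
$$\exp\big(\mathrm{polylog}(dk\ell/\epsilon)\big).$$

The guarantee is global and needs no initial guess. The means and condition numbers matter only through $\ell$, which is logarithmic in them. Section 5 gives polynomial time for a class that contains the diagonal mixtures used in the experiments of [21] and the lattice-hard mixtures of [8].

The input differs from that of [21], where a classical dataset is stored in quantum memory. Some such change is necessary: under the lattice assumption, no polynomial-time algorithm learns all GMM from classical data. Our separation is between quantum and classical *samples*, and does not concern classical algorithms that can query the density. As in [11], the returned model need not itself be a GMM.

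Two difficulties must be overcome. When components overlap, $\sqrt p$ is not the superposition of their square roots. Moreover, each component is simple only in its own unknown coordinates. We handle the first by showing that the error of any inaccurate model, multiplied by a phase computed from that model, correlates with a *complex power of a single component*. We handle the second by combining position and Fourier measurements to list coordinate systems in which these powers have little entanglement. Tomography of matrix product states then finds a correction to the model.

Section 2 collects the tools, and Section 3 proves the inequality behind the boosting step. Section 4 presents and analyzes QMB. Section 5 treats special cases.

### 1.1 Related work

Quantum versions of EM appear in [21, 24]. The closest classical result is by Chen and Kalavasis [11], who also begin with a list of crude estimates and work with square roots of densities. Their algorithm is quasi-polynomial when all covariance eigenvalues lie within a constant factor of each other. Mixtures with identity covariance can be learned in polynomial time [15].

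Quantum samples are known to help for DNF formulas [9], where Fourier sampling is combined with boosting, for Learning with Errors [16], and for periodic neurons [22]. Agnostic tomography of bosonic Gaussian states is studied in [2]. Arunachalam and Dutt [3] boost agnostic tomography to learn states that are linear combinations of simple states with small total weight. Our outer loop is of this kind, and also resembles greedy mixture fitting [23], but it needs no such decomposition of $\sqrt p$. Its weak learner is that of Bakshi et al. [6]. Rank bounds for Gaussian densities appear in [28], and the use of Rényi entropies to bound ranks comes from [30].

One step of our initialization is a form of list-decodable covariance estimation [12, 19], and we prove the version we need. That proof adapts polynomial filtering [14], the reweighting idea of [7], Maurey's sampling argument, and the fixed-share update [18]. The selection of Fourier samples in Lemma 4.2 was suggested by stabilizer bootstrapping [10].

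## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Products and powers of vectors are entrywise. Classical linear algebra is counted in real arithmetic, and circuits may use any two-qubit gate. We refer to [26] for background.

A vector on $N$ ordered qubits is a *matrix product state* (MPS) of bond dimension $\chi$ if its Schmidt rank is at most $\chi$ across each of the $N-1$ cuts. Given the description of a unit MPS, one can classically compute its amplitudes, sample from it, and find a circuit preparing it, in time $\mathrm{poly}(N,\chi)$ [29].

**Theorem 2.1** (Truncation [27]). *If a vector is within $\delta$ of Schmidt rank $\chi$ across every cut, it is within $\sqrt N\delta$ of an MPS of bond dimension $\chi$.*

**Theorem 2.2** (Agnostic MPS learning [6, Theorem 1.5]). *Given copies of any $N$-qubit state $\rho$, one can find in time $\mathrm{poly}(N,\chi,1/\delta)$ a unit MPS $f$ of bond dimension $\mathrm{poly}(N,\chi,1/\delta)$ with the following property. With probability $0.99$, we have $\langle f|\rho|f\rangle\ge\langle g|\rho|g\rangle-\delta$ for all unit MPS $g$ of bond dimension $\chi$.*

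**Theorem 2.3** (Hypercontractivity [20]). *A real polynomial $f$ of degree at most $m$ in a Gaussian vector satisfies $\mathbb Ef^4\le9^m(\mathbb Ef^2)^2$.*

**Lemma 2.4** (Entanglement of Gaussian powers). *Let $\phi$ be a Gaussian density on $\mathbb R^d$, let $t\in\mathbb R$, and let $0<\delta<1/2$. Split the coordinates into two sets with mutual information $\mathcal I$. Then $\phi^{(1+it)/2}$ is within $\delta$ of a function of Schmidt rank*
$$\exp\Big(O\big(\log(2d)\,[(1+t^2)\mathcal I+\log(1/\delta)]\big)\Big).$$
*If the cross-covariance has rank at most $r$, then rank $e^{\mathcal I}\cdot O\big((1+|t|)\log(2d/\delta)\big)^r$ also suffices.*

*Proof.* Affine changes of variables on each side preserve Schmidt coefficients. They reduce $\phi$ to a product of univariate factors and factors proportional to $\exp(-(y^2+z^2-2\rho_lyz)/2)$. Here the $\rho_l$ are the canonical correlations, and $\mathcal I=-\frac12\sum_l\log(1-\rho_l^2)$.

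Raise one such factor to the power $(1+it)/2$ and trace out $z$. Up to conjugation by a phase, the reduced state has kernel proportional to $\exp(-u(y^2+y'^2)+2vyy')$, where
$$u=\tfrac14-\tfrac18\rho_l^2(1-t^2),\qquad v=\tfrac18\rho_l^2(1+t^2).$$
By Mehler's formula its eigenvalues are $(1-q_l)q_l^n$ for $n\ge0$, where $2q_l/(1+q_l^2)=v/u$. Equivalently,
$$\Big(\frac{1+q_l}{1-q_l}\Big)^2=\frac{1+t^2\rho_l^2}{1-\rho_l^2}.\tag{1}$$
Since $\log(1+t^2\rho^2)\le-t^2\log(1-\rho^2)$, we get $W:=-\sum_l\log(1-q_l)\le(1+t^2)\mathcal I$.

Let $p_1\ge p_2\ge\cdots$ be the squared Schmidt coefficients of the whole function, and let $\beta=1-1/\log(8d)\ge1/2$. Then
$$\sum_ip_i^\beta\le\prod_l\frac1{1-q_l^\beta}\le\prod_l\Big(1+\frac{2q_l^\beta}{1-q_l}\Big)\le e^{6W+1}.$$
For the last step, a factor with $q_l\ge1/(8d)$ has $q_l^\beta\le3q_l$ and is at most $(1-q_l)^{-6}$. Every other factor is at most $1+1/d$. As $p_i\le1/i$, we obtain $\sum_{i>\chi}p_i\le\chi^{-(1-\beta)}e^{6W+1}$, which gives the first bound.

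For the second, at most $r$ of the $q_l$ are nonzero. For each of them keep the first $\lceil\log(d/\delta^2)/(1-q_l)\rceil$ eigenvalues. The discarded mass is at most $\delta^2$, and (1) gives $1/(1-q_l)\le(1+|t|)/\sqrt{1-\rho_l^2}$. ∎

## 3 Boosting and Gaussian Mixture Models

A GMM is a density $p=\sum_{j=1}^k\theta_j\phi_j$, where the weights $\theta_j>0$ sum to one and $\phi_j$ is the density of $\mathcal N(\mu_j,\Sigma_j)$. EM improves a model using responsibilities, which compare each current component with the current mixture.

We instead maintain a positive approximation $S$ to $\sqrt p$, and our analysis compares each *true* component with $S$. Let $\sigma(u)=1/(1+e^{-u})$.

**Lemma 3.1** (One component detects the error). *Let $a_1,\dots,a_k$ and $S$ be positive vectors, and suppose $\psi=(\sum_ja_j^2)^{1/2}$ has unit norm. Let $R=\psi-S$ and $0<\eta<1$. If $\|R\|^2\ge3\eta$, then either $\langle R,S\rangle\le-\eta$, or some $j$ satisfies*
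$$\big\langle R,\ a_j\,\sigma\big(\log(\eta a_j/S)\big)\big\rangle\ge\eta^2/k.$$

*Proof.* Put
$$H=\sum_j\frac{a_j^2}{S+\eta a_j}=\frac1\eta\sum_ja_j\,\sigma\big(\log(\eta a_j/S)\big).$$
Where $\psi<S$, we have $H\le\psi^2/S\le\psi$, so $R(H-S)\ge R^2$. Where $\psi\ge S$, the bound $a_j\le\psi$ gives
$$H-S\ge\frac{\psi^2-S^2-\eta\psi S}{S+\eta\psi}\ge R-\eta\psi,$$
so $R(H-S)\ge R^2-\eta\psi^2$. Summing over all entries, $\langle R,H\rangle-\langle R,S\rangle\ge\|R\|^2-\eta\ge2\eta$. If $\langle R,S\rangle>-\eta$, then $\langle R,H\rangle\ge\eta$, and one of the $k$ terms of $H$ gives the claim. ∎

The factor $\sigma(\log(\eta a_j/S))$ acts as a responsibility. It cannot be computed, because $a_j$ is unknown. However, each of its Fourier modes factors into a power $a_j^{it}$ of the component and a known phase $S^{-it}$. A quantum computer can apply that phase directly to the data.

## 4 Quantum boosting for GMM

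**Precision of the data.** Fix $0<\epsilon<1/2$. Let $b\ge1$ be such that $\|\mu_j\|,\|\Sigma_j\|,\|\Sigma_j^{-1}\|\le2^b$ for all $j$. We need a grid that resolves the components, so we take an even integer
$$\ell\ge C_0\big(b+\log^2(dk/\epsilon)\big),$$
where $C_0$ is a large absolute constant. Set
$$h=2^{-\ell/2},\qquad X=\Big(h\mathbb Z\cap\big[-\tfrac1{2h},\tfrac1{2h}\big)\Big)^d,\qquad N=d\ell,\qquad M=dk\ell/\epsilon.$$
A point of $X$ is written in binary on $N$ qubits, one coordinate after another. We identify $v\in\mathbb C^X$ with the step function equal to $h^{-d/2}v(x)$ on the cell $x+[0,h)^d$. This is an isometry into $L^2(\mathbb R^d)$.

A quantity is *negligible* if it is $O(2^{-\ell/10})$. For large $C_0$ this is smaller than each of the fixed inverse powers of $M$ used below.

**Quantum access to the mixture.**

**Definition 1** (Quantum sample). A quantum sample of $p$ is a copy of the unit vector $\psi\in\mathbb C^X$ with $\psi(x)\propto\sqrt{p(x)}$.

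**An approximate model.**

**Definition 2** ($\epsilon$-model). An $\epsilon$-model of $p$ consists of a classical circuit computing a positive vector $S$ with $\|S-\sqrt p\|\le\epsilon$, and a classical sampler for $q=S^2/\|S\|^2$.

The total variation distance between $q$ and $p$ is at most the sine of the angle between $S$ and $\sqrt p$, hence at most $\epsilon$. Also $\|S^2-p\|_1\le3\epsilon$.

**Changes of coordinates.** A *frame* is a lower triangular matrix $T$ with unit diagonal and $\|T\|,\|T^{-1}\|\le2^{\ell/10}$. It defines an efficiently computable and invertible permutation of $X$,
$$(\pi_Tx)_i=x_i+\Big[\sum_{l<i}T_{il}x_l\Big]\pmod{1/h},$$
where $[\cdot]$ rounds to a multiple of $h$ at distance less than $h$. We write
$$g_{j,t}(x)=h^{d/2}\phi_j(x)^{(1+it)/2},\qquad x\in X.$$
The next lemma is proved in Section A.1.

**Lemma 4.1** (Discretization). *Let $|t|\le M$.*

1. *For every frame $T$, the vector $g_{j,t}\circ\pi_T^{-1}$ is negligibly far from $(\phi_j\circ T^{-1})^{(1+it)/2}$.*
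2. *The entrywise modulus of the quantum Fourier transform of $g_{j,0}$ is negligibly far from the square root of the density of $\mathcal N(0,(16\pi^2\Sigma_j)^{-1})$.*

Thus $\psi^2=\sum_ja_j^2$ with $a_j=\sqrt{\theta_j/Z}\,g_{j,0}$, where $|Z-1|$ is negligible. The distance $\|\psi-\sqrt p\|$ is negligible too.

### 4.1 QMB algorithm and analysis

We use the parameters
$$\eta=\frac{\epsilon^2}6,\qquad\omega=\frac{\eta^2}k,\qquad\alpha=\frac{\omega^2}2,\qquad\tau=\frac\omega{5N}.$$
Let $\mathcal T$ be the set of multiples of $\omega/(16N^2)$ in $[0,\log(4/\omega)]$. Component $j$ is *heavy* if $\theta_j\ge\alpha$. The *loss* of $S$ is $\|\psi-S\|^2$.

> **Algorithm 1: QMB for GMM**
>
> **Require:** quantum samples of $p$, and the parameters $k,\epsilon$.
>
> **Ensure:** an $\epsilon$-model of $p$.
>
> Compute a list $\mathcal F$ of frames by Lemma 4.4. Set $S\equiv2^{-N}$.
>
> **Repeat**
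>
> - **Step 1.** For every $T\in\mathcal F$ and $t\in\mathcal T$, prepare copies of the state proportional to $\big((\psi-S)S^{it}\big)\circ\pi_T^{-1}$, using Lemma 4.7.
> - **Step 2.** On each of these states, run Theorem 2.2 $O(\log M)$ times, with accuracy $\tau^2/4$ and the bond dimension of Lemma 4.5.
> - **Step 3.** For each output $f$ and each $\zeta\in\{1,i,-1,-i\}$, put $F=f\circ\pi_T$ and form the candidate $S+\frac\tau3\mathrm{Re}(\zeta S^{-it}F)$. Add the candidate $(1-\eta/4)S$. In every candidate, raise all entries below $2^{-N}$ to $2^{-N}$.
> - **Step 4.** Estimate each candidate's loss to within $\tau^2/100$, and replace $S$ by the best one.
>
> **until** the estimated loss is at most $4\eta$. **Return** $S$.

Each update is rounded down to $O(N)$ bits, with negligible error. The symbol $S$ always denotes the exact output of the resulting Boolean circuit.

#### 4.1.1 Initialization

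A *position sample* is obtained by measuring $\psi$ and choosing a uniform point in the observed cell. Its law is negligibly far from $p$. We use only $\exp(O(\log^2(dk/\epsilon)))$ position samples, so we may treat them as exact draws from $p$, at a cost of $0.01$ in the failure probability.

A *difference sample* is $z=(x-x')/\sqrt2$ for two position samples $x,x'$. With probability $\theta_j^2$ both come from component $j$, and then $z\sim\mathcal N(0,\Sigma_j)$.

A *Fourier sample* is obtained by applying the quantum Fourier transform to $\psi$, measuring, choosing a uniform point in the observed cell, and multiplying it by $4\pi$.

Fourier samples reveal the narrow directions of the components. A single difference sample is enough to discard those that are too large for a given component. This is what removes the dependence on condition numbers.

**Lemma 4.2** (Coarse inverse covariance). *Let $n_0=\lceil300d/\alpha\rceil$ and $K=n_0^9$. Draw one difference sample $z$ and Fourier samples $\xi_1,\dots,\xi_{n_0}$, and set*
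$$J_0=10^{-4}n_0^{-5}\sum_{i:\ |\langle z,\xi_i\rangle|\le n_0}\xi_i\xi_i^\top.$$
*For each heavy $j$, with probability at least $\alpha^2/2$,*
$$\operatorname{tr}(J_0\Sigma_j)\le1\qquad\text{and}\qquad\lambda_{\min}(J_0\Sigma_j)\ge1/K.\tag{2}$$

*Proof.* Let $P$ be the density of a Fourier sample, and $\phi^*$ that of $\mathcal N(0,\Sigma_j^{-1})$. Since $\psi\ge a_j$, we have $\langle\psi,g_{j,0}\rangle\ge\sqrt\alpha$ up to a negligible error. By unitarity and Lemma 4.1(2), the same bound holds for $\int\sqrt{P\phi^*}$. Cauchy–Schwarz gives
$$\int\min(P,\phi^*)\ge\frac12\Big(\int\sqrt{P\phi^*}\Big)^2\ge\frac\alpha3.$$
So we may regard each $\xi_i$ as drawn, with probability $\alpha/3$, from a density $\nu\le(3/\alpha)\phi^*$. By Chebyshev's inequality, at least $d$ samples come from $\nu$, except with probability $0.02$. Call the first $d$ of them $\xi_1,\dots,\xi_d$.

Condition on both points defining $z$ coming from component $j$, an event of probability at least $\alpha^2$. Put $\tilde\xi_i=\Sigma_j^{1/2}\xi_i$. Given the Fourier samples, $\langle z,\xi_i\rangle\sim\mathcal N(0,\|\tilde\xi_i\|^2)$. A standard normal variable lies in $[-s,s]$ with probability at most $s$. Consider three events.

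- Each of $\tilde\xi_1,\dots,\tilde\xi_d$ is at distance at least $\alpha/(100d)$ from the span of the others. By the bound on $\nu$, this fails with probability at most $0.03$.
- We have $|\langle z,\xi_i\rangle|\le n_0$ for all $i\le d$. Since $\mathbb E\langle z,\xi_i\rangle^2\le3d/\alpha$, this fails with probability at most $0.01$.
- We have $|\langle z,\xi_i\rangle|\ge\|\tilde\xi_i\|/(100n_0)$ for all $i\le n_0$. This fails with probability at most $0.01$.

By the third event, every retained sample has $\|\tilde\xi_i\|\le100n_0^2$, which proves the trace bound. By the second, $\xi_1,\dots,\xi_d$ are retained. By the first, the matrix $(\tilde\xi_1,\dots,\tilde\xi_d)$ has least singular value at least $\alpha/(100d^{3/2})$. Hence $\lambda_{\min}(J_0\Sigma_j)\ge10^{-8}n_0^{-5}\alpha^2d^{-3}\ge n_0^{-9}$. ∎

The refinement of this estimate is classical, and is proved in Section A.2.

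**Lemma 4.3** (Refinement). *Draw $\exp(O(\log^2(dk/\epsilon)))$ difference samples. With probability $0.99$, the following holds for all heavy $j$ and all $J_0\succ0$ satisfying (2). From $J_0$ and the samples, a deterministic algorithm running in time $\exp(\mathrm{polylog}(dk/\epsilon))$ lists positive definite matrices, one of which satisfies*
$$\operatorname{tr}(J\Sigma_j)-d-\log\det(J\Sigma_j)\le\mathrm{polylog}(dk/\epsilon).\tag{3}$$
*For this $J$, the eigenvalues of $J\Sigma_j$ lie between $1/K$ and $\mathrm{polylog}(dk/\epsilon)$.*

Call a frame $T$ *$\mathcal I$-good for $j$* if, under $\mathcal N(T\mu_j,T\Sigma_jT^\top)$, every set of coordinates has mutual information at most $\mathcal I$ with its complement.

**Lemma 4.4** (Finding frames). *In time $\exp(\mathrm{polylog}\,M)$ one can compute a list $\mathcal F$ that, with probability $0.95$, contains a $\mathrm{polylog}(dk/\epsilon)$-good frame for every heavy component.*

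*Proof.* Repeat Lemma 4.2 $O(\alpha^{-2}\log(2k))$ times, and apply Lemma 4.3 to every positive definite output. Factor each listed matrix as $J=T^\top DT$, with $D$ diagonal and $T$ unit lower triangular. Keep $T$ if it is a frame.

Consider the matrix $J$ that Lemma 4.3 provides for component $j$. The entries of $D$ are Schur complements, so they lie between the extreme eigenvalues of $J$. Hence $\|T\|^2$ and $\|T^{-1}\|^2$ are at most the condition number of $J$. This is at most $4^bK\,\mathrm{polylog}(dk/\epsilon)\le2^{\ell/5}$, so $T$ is kept.

The left side of (3) is twice the Kullback–Leibler divergence of $\mathcal N(0,T\Sigma_jT^\top)$ from the product distribution $\mathcal N(0,D^{-1})$. Divergence from a product distribution bounds the mutual information across every split. ∎

#### 4.1.2 Finding a correction

In a good frame, the powers of a component are close to matrix product states, whatever its mean.

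**Lemma 4.5** (Bond dimension). *Let $T$ be $\mathcal I$-good for $j$, let $t\in\mathcal T$, and put $\delta=\tau/(80N)$. Suppose $G=(\phi_j\circ T^{-1})^{(1+it)/2}$ is within $\delta$ of Schmidt rank $\chi_0$ across every split of the coordinates. Then $g_{j,t}\circ\pi_T^{-1}$ is within $\tau/20$ of an MPS of bond dimension*
$$\chi=\chi_0\,e^{\mathcal I}\,\mathrm{poly}(M).$$
*For the good frames of Lemma 4.4, one can take $\chi=\exp(\mathrm{polylog}\,M)$.*

*Proof.* Consider a cut inside, or at the end of, the qubits of coordinate $i$. Let $v$ be the standard deviation of this coordinate, and $v_0$ its conditional standard deviation given the others. Then $v/v_0\le e^{\mathcal I}$ and $\|\partial_iG\|\le(1+t)/v_0$.

Let $\Delta$ be the largest power of two not exceeding $\delta v_0/(1+t)$. Take the dyadic intervals of length $\Delta$ that come within $v/\delta$ of the mean of coordinate $i$. There are $B=O((1+t)e^{\mathcal I}/\delta^2)$ of them. Let $\Pi$ project coordinate $i$ onto the span of their indicators. The Poincaré inequality on these intervals, and Chebyshev's inequality outside them, give $\|G-\Pi G\|\le2\delta$.

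Let $G'$ be the approximation of rank $\chi_0$ across the split after coordinate $i$. Then $\Pi G'$ is within $3\delta$ of $G$. It is a sum of at most $B\chi_0$ terms of the form
$$f(y_1,\dots,y_{i-1})\,\mathbf 1_E(y_i)\,f'(y_{i+1},\dots,y_d),$$
with $E$ a dyadic interval. Project it orthogonally onto the step functions of $X$. This projection acts on each coordinate separately, and sends $\mathbf 1_E$ to a product vector on $\ell$ qubits. The result therefore has rank at most $B\chi_0$ across our cut. By Lemma 4.1 it is within $4\delta$ of $g_{j,t}\circ\pi_T^{-1}$.

Theorem 2.1 now gives the MPS. The last statement follows from Lemma 2.4. ∎

Next we expand the responsibility of Lemma 3.1 into phases.

**Lemma 4.6** (Correlation with a Gaussian power). *Let $S\ge2^{-N}$ and $R=\psi-S$, with $3\eta\le\|R\|^2\le1$. Then either $\langle R,S\rangle\le-\eta$, or there are a heavy $j$ and a $t\in\mathcal T$ such that*
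$$|\langle RS^{it},g_{j,t}\rangle|\ge\tau.$$

*Proof.* Suppose the first alternative fails. Lemma 3.1 gives a $j$ with $\langle R,a_j\sigma(u)\rangle\ge\omega$, where $u=\log(\eta a_j/S)$. This forces $\|a_j\|\ge\omega$, so $j$ is heavy.

We have $|\log S|\le N$ and $\log(1/\eta)\le N$. Treating the entries above and below $2^{-N}$ separately shows $\|a_j\log a_j\|\le2N$. Thus $\|a_ju\|\le4N$, and the function
$$f(t)=\sum_xR(x)a_j(x)e^{itu(x)}$$
is $4N$-Lipschitz. It is bounded by $1$ and real at $t=0$. The identity $\sigma(u)=\frac12+\int_0^\infty\frac{\sin(tu)}{\sinh(\pi t)}\,dt$ gives
$$\omega\le\frac{f(0)}2+\int_0^\infty\frac{\operatorname{Im}f(t)}{\sinh(\pi t)}\,dt.$$

Let $t_0=\omega/(8N)$ and $t_1=\log(4/\omega)$. The integral over $[0,t_0]$ is at most $4Nt_0/\pi\le\omega/4$. The integral over $[t_1,\infty)$ is at most $e^{-t_1}=\omega/4$. The remaining terms have total weight at most $\frac12+\frac1\pi\log(t_1/t_0)\le N$.

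Hence $|f(t)|\ge\omega/(2N)$ for some $t\in[0,t_1]$, and $|f(t)|\ge\omega/(4N)$ for some $t\in\mathcal T$. Finally, $|f(t)|=\sqrt{\theta_j/Z}\,|\langle RS^{it},g_{j,t}\rangle|$. ∎

#### 4.1.3 Quantum estimation of the loss

Let $F_0$ be the uniform unit vector, and let $F_1,F_2,\dots$ be the unit vectors used in the updates that produced $S$. Set $c_0=1$ and $c_i=\tau/3$ for $i\ge1$. By induction, every model and every candidate satisfies
$$0<S\le E:=\sum_ic_i|F_i|.\tag{4}$$
During the first $\mathrm{poly}(M)$ iterations, $C=\sum_ic_i$ is at most $\mathrm{poly}(M)$, and $S(x)$ is computable in time $\mathrm{poly}(M,\chi)$.

**Lemma 4.7** (Access to the residual). *During these iterations, each of the following takes expected time $\mathrm{poly}(M,\chi)$.*

1. *Estimating $\|S\|^2$, $\langle S,\psi\rangle$ and the loss to accuracy $1/\mathrm{poly}(M)$, with failure probability $2^{-M}$.*
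2. *Preparing the state proportional to $R'S^{it}$, for a fixed $R'$ within $\tau/20$ of $R=\psi-S$, provided that $\|R\|^2\ge3\eta$ and $\langle S,\psi\rangle\ge\tau^2/24$.*
3. *Sampling classically from $S^2/\|S\|^2$, provided that $\|S\|\ge1/2$.*

*Proof.* Prepare $\sum_i\sqrt{c_i/C}\,|i\rangle|F_i\rangle$. By rotating an ancilla, multiply the amplitude of $|i,x\rangle$ by
$$\frac{S(x)}{E(x)}\cdot\frac{\overline{F_i(x)}}{|F_i(x)|},$$
taken to be zero if $F_i(x)=0$. This factor has modulus at most one by (4). Then undo the preparation of the index register. The resulting circuit $V$ outputs the vector $S/C$ on the branch where all ancillas are zero. Using $\mathrm{poly}(N)$ bits for the rotations causes negligible error.

That branch has probability $\|S\|^2/C^2$. Applying $V^\dagger$ to $\psi$, with zero ancillas, gives the all-zero outcome with probability $\langle S,\psi\rangle^2/C^2$. Since $\langle S,\psi\rangle\ge0$ and the loss equals $1-2\langle S,\psi\rangle+\|S\|^2$, repetition proves part 1.

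Applying $V^\dagger$, postselecting on all zeros, applying $V$, and postselecting on the ancillas implements the operator $SS^\top/C^2$. Taking a linear combination with the identity implements $(I-\lambda SS^\top)/(1+\lambda C^2)$ for any $\lambda\ge0$. By part 1, choose $\lambda$ once, with $|\lambda\langle S,\psi\rangle-1|\,\|S\|\le\tau/20$. Applied to $\psi$, this operator produces $R'=\psi-\lambda\langle S,\psi\rangle S$ with probability at least $1/\mathrm{poly}(M)$. Multiplication by $S^{it}$ is a computable diagonal unitary. This proves part 2.

For part 3, Cauchy–Schwarz gives $S^2\le C\sum_ic_i|F_i|^2$. Rejection sampling from the mixture $\sum_i(c_i/C)|F_i|^2$ therefore accepts with probability $\|S\|^2/C^2$. ∎

#### 4.1.4 QMB for GMM

**Theorem 4.8** (QMB for GMM). *Given quantum samples of any mixture $p$ of at most $k$ Gaussians in $\mathbb R^d$, Algorithm 1 returns an $\epsilon$-model of $p$ with probability at least $0.9$. The running time, the number of copies, and the cost of evaluating or sampling the model are*
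$$\exp\big(\mathrm{polylog}(dk\ell/\epsilon)\big).$$
*After initialization, the running time is $|\mathcal F|\cdot\mathrm{poly}(M,\chi)$.*

*Proof.* Assume that $\mathcal F$ contains a good frame for every heavy component, and that all estimates are accurate. We show by induction that each iteration lowers the loss by at least $\tau^2/12$.

The initial loss is at most $1$. At the start of every iteration the loss is at least $3\eta$, by the stopping rule. In the first iteration $\|S\|$ is negligible, so we take $R'=\psi$. In later iterations the loss is at most $1-\tau^2/12$, which implies $\langle S,\psi\rangle\ge\tau^2/24$. So Step 1 can always be carried out, and Lemma 4.6 applies.

Suppose $\langle R,S\rangle\le-\eta$. As $\|S\|\le2$, the candidate $(1-\eta/4)S$ lowers the loss by at least $\eta^2/4\ge\tau^2/9$.

Otherwise, take $j$ and $t$ from Lemma 4.6, and a good frame $T$ for $j$. By Lemma 4.5 and the bound $\|R'-R\|\le\tau/20$, some unit MPS of bond dimension $\chi$ has inner product of modulus at least $0.8\tau$ with $(R'S^{it})\circ\pi_T^{-1}$. Since $\|R'\|\le1.05$, a successful run of Theorem 2.2 yields a unit vector $F$ with
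$$|\langle R'S^{it},F\rangle|^2\ge0.64\tau^2-\|R'\|^2\tau^2/4\ge0.36\tau^2.$$
Thus $|\langle RS^{it},F\rangle|\ge\tau/2$. Because $R$ is real, one of the four vectors $v=\mathrm{Re}(\zeta S^{-it}F)$ satisfies $\langle R,v\rangle\ge\tau/3$. As $\|v\|\le1$, the candidate $S+\frac\tau3v$ lowers the loss by at least $\tau^2/9$.

Since $\psi\ge0$, raising entries to $2^{-N}$ increases the distance to $\psi$ by at most $2^{-N/2}$. Selecting by estimated loss costs at most $\tau^2/50$. This completes the induction.

The loop therefore ends within $12/\tau^2$ iterations, with loss at most $5\eta=5\epsilon^2/6$. Hence $\|S-\sqrt p\|\le\epsilon$, and Lemma 4.7(3) supplies the sampler. The repetitions in Step 2 and in the estimates make the failure probability of the loop at most $0.02$. Stopping at a constant multiple of the expected running time adds at most $0.02$. The bounds on $|\mathcal F|$ and $\chi$ are those of Lemmas 4.4 and 4.5. ∎

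## 5 Special cases of GMM

For several common covariance models the identity is already a good frame, and the running time becomes polynomial.

**Theorem 5.1** (Diagonal plus low rank). *Suppose each $\Sigma_j$ is a diagonal matrix plus a symmetric matrix of rank at most $r$. Suppose also that each $\Sigma_j$ has condition number at most $\kappa$ after some rescaling of the coordinates, which may depend on $j$. Then QMB with $\mathcal F=\{I\}$ returns an $\epsilon$-model, with probability at least $0.9$, in time*
$$\mathrm{poly}(M)\cdot(\kappa\log M)^{O(r)}.$$
*In particular, all mixtures of diagonal Gaussians are learned in polynomial time.*

*Proof.* Across any split, the cross-covariance has rank at most $r$. Each canonical correlation satisfies $1-\rho^2\ge1/\kappa$, since $1-\rho^2$ is the ratio of a conditional variance to a variance. Thus $I$ is $\mathcal I$-good for all components, with $e^{\mathcal I}=\kappa^{r/2}$.

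Every $t\in\mathcal T$ is $O(\log M)$. The second bound of Lemma 2.4, together with Lemma 4.5, gives $\chi=\mathrm{poly}(M)(\kappa\log M)^{O(r)}$. The proof of Theorem 4.8 applies with this $\chi$. ∎

Let $\mathcal P$ be the class of mixtures of $\mathrm{poly}(d)$ Gaussians with means of norm $\mathrm{poly}(d)$ and common covariance $I-(1-s^2)ww^\top$, where $\|w\|=1$ and $1/\mathrm{poly}(d)\le s\le1$.

**Corollary 5.2** (Separation). *The class $\mathcal P$ is learnable in polynomial time from quantum samples. If a polynomial-time classical or quantum algorithm finds $0.01$-models for $\mathcal P$ from classical samples, then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

*Proof.* The first statement is Theorem 5.1 with $r=1$.

For the second, we use the homogeneous continuous LWE distributions of Bruna et al. [8, Sections 4 and 5], with parameters $\gamma=2\sqrt d$ and $\beta=1/d$. They are exponentially close to members of $\mathcal P$, and are at total variation distance more than $1/2$ from the standard Gaussian $\phi_0\in\mathcal P$. By [8], distinguishing them from $\phi_0$ in polynomial time yields the stated lattice algorithms. A $0.01$-model distinguishes them, because $\mathbb E_{\phi_0}(1-S^2/\phi_0)_+$ can be estimated by sampling and is within $0.03$ of the distance between $p$ and $\phi_0$. ∎

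## 6 Conclusions

With quantum samples, every Gaussian mixture can be learned in quasi-polynomial time, with a global guarantee and with condition numbers entering only through the number of bits. The lattice-hard mixtures of [8] can be learned in polynomial time. We have not optimized the exponents, and the algorithm is not meant to be practical. It remains open whether polynomial time is possible for all GMM, and whether the output can be made a GMM at similar cost.

## A Supplementary Material

### A.1 Proof of Lemma 4.1

Drop the index $j$ and let $G=\phi^{(1+it)/2}$. Let $x\mapsto x'$ be any measurable map with $\|x'-x\|\le2^{-\ell/5}$. Put $z=\Sigma^{-1/2}(x-\mu)$ and $\delta_1=(1+|t|)2^{b/2-\ell/5}$. Expanding the exponent gives
$$|G(x')-G(x)|\le|G(x)|\big(e^{\delta_1(\|z\|+1)}-1\big).$$
Under $|G|^2$ the vector $z$ is standard Gaussian. So the right side has $L^2$ norm $O(\delta_1\sqrt d)$, which is negligible.

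For part 1, first work on all of $h\mathbb Z^d$ and omit the reduction modulo $1/h$ from $\pi_T$. At the point $Tx$, the step function of $g_t\circ\pi_T^{-1}$ equals $G(x')$, where $\pi_Tx'$ is the corner of the cell containing $Tx$. Thus $\|x'-x\|\le2h\sqrt d\,\|T^{-1}\|\le2^{-\ell/5}$. Since $\det T=1$, the estimate above proves the claim on the full lattice.

Restricting to $X$ and reducing modulo $1/h$ affect only points with $\|x\|>2^{\ell/4}$. These carry negligible norm, by the case $T=I$ and Markov's inequality.

For part 2, take $t=0$. The quantum Fourier transform on $X$ has kernel $h^de^{-2\pi i\langle x,\xi\rangle}$. By Poisson summation, it maps the samples of $\sum_{v\in\mathbb Z^d}G(x+v/h)$ to those of $\sum_{v\in\mathbb Z^d}\widehat G(\xi+v/h)$. Here $|\widehat G|^2$ is the density of $\mathcal N(0,(16\pi^2\Sigma)^{-1})$.

On $X$, a term with $v\ne0$ in either sum is at most $2^{O(bd)}\exp(-\Omega(2^{\ell-b}\|v\|^2))$. These terms total at most $2^{-N}$ at each point, so they have negligible norm. The argument of part 1, applied to $|\widehat G|$ with $T=I$, finishes the proof. ∎

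### A.2 Proof of Lemma 4.3

Let $m$ be the least even integer with $2^{-m}\le\alpha^2/2$, so $m=O(\log(k/\epsilon))$. Draw $n=(2d)^{O(m)}$ difference samples $z_1,\dots,z_n$. Fix a heavy component, write $\Sigma$ for its covariance, and let $\mathcal G$ index the samples whose two points both came from it.

With probability $0.99$, simultaneously for all heavy components, we have $|\mathcal G|\ge2^{-m}n$ and
$$\tfrac12\mathbb Ef^2\le\frac1{|\mathcal G|}\sum_{i\in\mathcal G}f(z_i)^2\le2\,\mathbb Ef^2\qquad\text{whenever }\deg f\le2m,\tag{5}$$
where the expectation is under $\mathcal N(0,\Sigma)$. The bound on $|\mathcal G|$ is a Chernoff bound. For (5), take an orthonormal basis of these polynomials, of size $B\le(d+1)^{2m}$. By Theorem 2.3, its empirical Gram matrix has expected squared Frobenius distance at most $B^29^{2m}/|\mathcal G|$ from the identity. Markov's inequality and a union bound over the $k\le2^m$ components give (5).

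Property (5) is invariant under invertible linear changes of variables. The rest of the proof is deterministic. Put
$$\gamma=\frac1{2000m},\qquad\Gamma=\frac{8(1+\log d)}{\gamma^2}.$$

**Lemma A.1** (A descent direction). *Given $J\succ0$, one can list in time $(2d)^{O(m^3)}$ a set of nonzero orthogonal projectors with the following property. If $A=J^{1/2}\Sigma J^{1/2}-I$ has $\|A\|_F>1/\gamma$, then some listed $\Pi$ satisfies*
$$\langle\Pi,A\rangle^2\ge\operatorname{rank}(\Pi)\,\|A\|_F^2/\Gamma.$$

*Proof.* Put $y_i=J^{1/2}z_i$, and let $\mathbb E_A$ denote expectation under $\mathcal N(0,I+A)$. Define the symmetric Hermite tensors $H_s$ by
$$e^{\langle v,y\rangle-\|v\|^2/2}=\sum_s\frac{\langle H_s(y),v^{\otimes s}\rangle}{\sqrt{s!}}.$$
The maps $U\mapsto\langle U,H_s\rangle$ are isometries from symmetric tensors into $L^2(\mathcal N(0,I))$, with orthogonal ranges. Taking expectations in the generating function shows that $\mathbb E_AH_s=0$ for odd $s$, and that
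$$\mathbb E_AH_{2r}=c_r\operatorname{Sym}(A^{\otimes r}),\qquad c_r=\frac{\sqrt{(2r)!}}{2^rr!}\le1.\tag{6}$$
Let $\mathcal H$ be the set of polynomials $\langle U,H_m\rangle$ with $U$ symmetric and of unit norm. Let $\Theta=\max_{f\in\mathcal H}\mathbb E_Af^2$, attained at $f_*$.

*Filtering.* Start with weights $w_i=1$. While some $f\in\mathcal H$ has $\sum_iw_if(y_i)^2>0$, record a maximizer $f$, which is found by an eigenvector computation. Then multiply each positive $w_i$ by
$$1-\frac{f(y_i)^2}{\max_{l:\,w_l>0}f(y_l)^2}.$$
Every round sets a weight to zero, so there are at most $n$ rounds.

Let $\zeta=9^{-m}/32$ and $\beta=2^{-m}\zeta/8$. We claim that some recorded $f$ has $\mathbb E_Af^2\ge\beta\Theta$. Suppose not. As long as $\sum_{i\in\mathcal G}(1-w_i)\le\zeta|\mathcal G|$, Cauchy–Schwarz, (5) and Theorem 2.3 give
$$\sum_{i\in\mathcal G}w_if_*(y_i)^2\ge\tfrac12|\mathcal G|\Theta-\sqrt{\zeta|\mathcal G|}\,\sqrt{2\cdot9^m|\mathcal G|\Theta^2}=\tfrac14|\mathcal G|\Theta.$$
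So the loop continues, and its next polynomial has $\sum_iw_if(y_i)^2\ge|\mathcal G|\Theta/4$. By (5), the indices in $\mathcal G$ contribute at most $2\beta\Theta|\mathcal G|$ to this sum. They therefore bear at most a fraction $8\beta$ of the weight removed in that round. Their total loss stays at most $8\beta n\le\zeta|\mathcal G|$. By induction the loop never stops, a contradiction.

*A correlated tensor.* The quantity $\|\operatorname{Sym}(A^{\otimes m/2})\|^2$ is an average, over the $m!$ permutations of indices, of products of traces of even powers of $A$. All terms are nonnegative, and $2^{m/2}(m/2)!$ of them equal $\|A\|_F^m$. With (6), this gives
$$\Theta\ge\|\mathbb E_AH_m\|^2\ge\|A\|_F^m/m^m.$$

Take the polynomial $f$ found above and expand $f^2=\sum_{s\le2m}\langle U_s,H_s\rangle$. Theorem 2.3 gives $\|U_s\|\le3^m$, and (6) gives
$$\sum_{r=0}^mc_r\langle U_{2r},A^{\otimes r}\rangle\ge\beta\|A\|_F^m/m^m.$$
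Put $a=A/\|A\|_F$, and note that $\beta/((m+1)(3m)^m)\ge\gamma^m$. So for some $r$, the tensor $U=U_{2r}/3^m$ has norm at most one and satisfies
$$\langle U,a^{\otimes r}\rangle\ge\gamma^r(\gamma\|A\|_F)^{m-r}.$$
Since $\gamma\|A\|_F>1$, we must have $r\ge1$, and $\langle U,a^{\otimes r}\rangle\ge\gamma^r$.

*A correlated matrix.* View $U$ as a tensor of order $r$ on $\mathbb R^D$, where $D=d^2$. Let $\mathcal U$ consist of all averages of $\lceil6/\gamma^2\rceil$ vectors of the form $se_i$, with $s$ an integer and $|s|\le2D$. This set has size $(2d)^{O(m^2)}$ and contains the standard basis.

For $a_i\ne0$, put $s_i=\min(\lceil2/|a_i|\rceil,2D)$. Consider the random vector equal to $\operatorname{sign}(a_i)s_ie_i$ with probability $|a_i|/s_i$, and to zero otherwise. It is well defined because $|a_i|/s_i\le a_i^2/2+1/(2D)$. It has mean $a$ and second moment at most $3I$. Averaging independent copies gives a random $u\in\mathcal U$ with
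$$\mathbb Eu=a,\qquad\mathbb Euu^\top\preceq aa^\top+\tfrac{\gamma^2}2I.$$

For independent copies $u_1,\dots,u_r$, let $Z_i=\mathbb E\|U(u_1,\dots,u_i,\cdot)\|^2$. Then $Z_0\le1$, while $Z_r\ge\gamma^{2r}$ by Jensen's inequality. So $Z_{i+1}\ge\gamma^2Z_i>0$ for some $i<r$. The second moment bound then implies
$$\mathbb E\|U(u_1,\dots,u_i,a,\cdot)\|^2\ge\tfrac{\gamma^2}2\,\mathbb E\|U(u_1,\dots,u_i,\cdot)\|^2.$$
Expand both sides over the values of $u_1,\dots,u_i$ and over basis vectors in the last $r-i-1$ slots. It follows that some nonzero contraction $Q$ of $U$ with $r-1$ elements of $\mathcal U$ satisfies $\langle Q,a\rangle^2\ge\frac{\gamma^2}2\|Q\|_F^2$. This $Q$ is a symmetric $d\times d$ matrix. We enumerate all such contractions, for all $r$ and all recorded $f$. There are $(2d)^{O(m^3)}$ of them.

*A projector.* Write $Q=\int_0^\infty(\Pi_{Q>s}-\Pi_{Q<-s})\,ds$ in terms of spectral projectors. If $q_1\ge q_2\ge\cdots$ are the positive eigenvalues of $Q$, then
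$$\int_0^\infty\sqrt{\operatorname{rank}\Pi_{Q>s}}\,ds=\sum_iq_i\big(\sqrt i-\sqrt{i-1}\big)\le\|Q\|_F\sqrt{1+\log d}.$$
The same bound holds for the negative part. Hence one of these projectors satisfies $\langle\Pi,a\rangle^2\ge\operatorname{rank}(\Pi)/\Gamma$. We list the spectral projectors of this form for every $Q$. ∎

*Proof of Lemma 4.3.* Build a tree with root $J_0$. The children of $J$ are the positive definite matrices
$$J^{1/2}(I-s\Pi)J^{1/2}+J_0,$$
where $\Pi$ is listed by Lemma A.1 and $s=\pm2^{-i}$ with $2\le2^i\le4d$. We show that the required matrix occurs at polylogarithmic depth.

For the eigenvalues $\lambda_i$ of $J\Sigma$, define
$$\Psi=\sum_i(\lambda_i-1)^2=\|A\|_F^2,\qquad\Phi=\sum_i(\lambda_i-1-\log\lambda_i),\qquad\Xi=\Psi+32\Gamma\Phi.$$
The quantity $\Phi$ is the left side of (3). Every node satisfies $J\succeq J_0$, so $\lambda_i\ge1/K$. Consequently,
$$\Phi\le4\Psi\log K,\qquad\Xi\le129\,\Gamma\Psi\log K.\tag{7}$$

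Suppose a node has $\sqrt\Psi\ge100\Gamma$. Take the projector $\Pi$ of Lemma A.1, let $r$ be its rank, and put $a=\langle\Pi,A\rangle/r$. Then $a>-1$ and $\Psi/\Gamma\le ra^2\le\Psi$. In particular, $|a|\ge1/\sqrt d$.

First consider the move without the term $J_0$. For $|s|\le1/2$, it changes $\Phi$ by
$$-sr(1+a)-r\log(1-s)\le r(s^2-sa).$$

If $a\ge1$, take $s=1/2$, so that $\Phi$ decreases. Put $Y=I+A$. We have $\operatorname{tr}(\Pi Y\Pi Y)\le\operatorname{tr}(\Pi Y^2)$ and $\operatorname{tr}(\Pi Y^2)\ge r(1+a)^2$. So the change in $\Psi$ is
$$-\operatorname{tr}(\Pi Y^2)+\tfrac14\operatorname{tr}(\Pi Y\Pi Y)+\operatorname{tr}(\Pi Y)\le-\tfrac34r(1+a)^2+r(1+a)\le-\frac\Psi{4\Gamma}.$$

If $|a|<1$, take $s$ of the same sign as $a$, with $|a|/4<|s|\le|a|/2$. Then $\Phi$ decreases by at least $ra^2/8\ge\Psi/(8\Gamma)$. The new value of $\sqrt\Psi$ is
$$\big\|(I-s\Pi)^{1/2}A(I-s\Pi)^{1/2}-s\Pi\big\|_F\le\tfrac32\sqrt\Psi+\tfrac12\sqrt\Psi.$$

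In both cases $\Xi$ decreases by at least $\Psi/(4\Gamma)$, and $\sqrt\Psi$ at most doubles.

Now add $J_0$. By (2), the matrix $\Sigma^{1/2}J_0\Sigma^{1/2}$ is positive definite with trace at most one. So $\Phi$ and $\sqrt\Psi$ each increase by at most one, and $\Xi$ increases by at most $4\sqrt\Psi+1+32\Gamma\le\Psi/(8\Gamma)$.

Altogether, some child lowers $\Xi$ by at least $\Psi/(8\Gamma)$. By (7), it multiplies $\Xi$ by at most $1-1/(1032\,\Gamma^2\log K)$. At the root $\Psi\le d$, so $\Xi\le129\,\Gamma d\log K$. Hence a node with $\sqrt\Psi<100\Gamma$ occurs within depth
$$O\big(\Gamma^2\log K\cdot\log(\Gamma d\log K)\big)=\mathrm{polylog}(dk/\epsilon).$$
At that node $\Phi\le4\cdot10^4\,\Gamma^2\log K$ and $1/K\le\lambda_i\le1+100\Gamma$. Each node has $(2d)^{O(m^3)}$ children, so listing the tree to this depth takes time $\exp(\mathrm{polylog}(dk/\epsilon))$. ∎
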